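# Large Margin Embeddings of Dense Circulant Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circulant concept class consists of the translates of a set of $m\le n/2$ residues modulo $n$. If the set is an interval, the optimal margin of an embedding in Euclidean half spaces has order $1/\ln m$. For prime $n$, the classical examples with constant margin have only polylogarithmically many elements. We show that, for every large $n$, constant margin is compatible with $m\ge n^{1/\ln\ln n}$, and margin $(\ln\ln n)^{-O(1/\varepsilon)}$ is compatible with $m\ge n^{1-\varepsilon}$. It follows that the logarithmic lower bound in Littlewood's problem on exponential sums fails at these sizes once every coefficient may be changed by a small constant. We also give circulant classes of constant margin on which the singular value decomposition yields only margin $n^{-\Omega(1/\ln\ln n)}$, and a translation invariant class of positive margin over the integers. The sets are images of spheres over rings of algebraic integers of large degree.

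**Keywords:** Maximal margins, circulant matrices, Littlewood's problem, class field towers

## 1. Introduction

Margin bounds apply to a concept class only if some feature map separates its concepts with a large margin. Deciding when such a map exists is difficult, and few methods for constructing one are known. Translation invariant classes are a natural test case, because their spectra are explicit.

For a subset $E$ of an abelian group $G$, let $M_E\in\{-1,1\}^{G\times G}$ have the entry $1$ in position $(x,y)$ if and only if $x-y\in E$. Its columns represent the translates of $E$. For $G=\mathbb Z_n$ it is a circulant matrix. We write $m=|E|$ and assume $m\le n/2$.

Forster, Schmitt, Simon and Suttorp (2003) showed that the optimal margin tends to $1/3$ for singletons, and that it has order $1/\ln m$ when $E$ is an interval. Their embeddings come from the singular value decomposition. For a circulant matrix with eigenvalues $\nu_j$ this method gives the margin

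$$\gamma_{\rm svd}(M_E)=\frac{n}{\sum_j|\nu_j|}\ . \tag{1}$$

They found that the method fails for monomials, and they asked for other ways of constructing embeddings.

How large can $E$ be if the margin is to exceed that of an interval substantially? A subgroup of $\mathbb Z_n$ behaves like a singleton, so the question is of interest mainly for prime $n$. The reciprocal of (1) is essentially the discrete $L^1$ norm of the exponential sum over $E$. Littlewood's conjecture, proved by Konyagin (1981) and by McGehee, Pigno and Smith (1981), states that

$$\int_0^1\Big|\sum_{x\in E}e^{2\pi ix\alpha}\Big|\,d\alpha\ \ge\ c\ln|E| \tag{2}$$

for all finite $E\subset\mathbb Z$. Intervals attain this order. Green and Konyagin (2009) and Sanders (2007) studied the analogue modulo a prime.

The optimal margin depends only on signs, and for very sparse sets it is known to escape (2). Riesz products give constant margin for lacunary sets and for sums of boundedly many elements of such a set (see Drury, 1970, and Méla, 1982). These examples have $m\le(\ln n)^{O(1)}$. To our knowledge, no larger sets of constant margin were known for prime $n$, and no set of size $n^{\Omega(1)}$ was known to have a margin of larger order than $1/\ln n$.

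We prove that there are much larger examples. For every sufficiently large $n$, and for parameters $4\le r\le\ln\ln n$ and $1\le t\le(\ln\ln n)^2$, we construct a set with

$$\frac{\ln m}{\ln n}\ \ge\ \Big(1-\frac3r\Big)\frac{t}{t+\ln\ln n}\qquad\text{and margin}\qquad\gamma\ \ge\ (rt)^{-O(r)}\ .$$

Three choices of the parameters compare with intervals as follows.

| Lower bound on $m$ | Margin of an interval of this size | Margin obtained here |
|---|---|---|
| $n^{1/\ln\ln n}$ | $\Theta(\ln\ln n/\ln n)$ | $\Omega(1)$ |
| $n^{1-\varepsilon}$ | $\Theta(1/\ln n)$ | $(\ln\ln n)^{-O(1/\varepsilon)}$ |
| $n^{1-o(1)}$ | $\Theta(1/\ln n)$ | $(\ln n)^{-o(1)}$ |

Our sets are spheres written in a large base, as in Behrend (1946), except that the coordinates are algebraic integers. Membership in the sphere is tested modulo a random prime ideal. Over $\mathbb Z$ this is the test that Chattopadhyay, Lovett and Vinyals (2019) use for integer inner products. In that setting the cost must grow with the size of the numbers (Göös, Harms, Richter and Sofronova, 2026). We keep the numbers and the residue fields small, and let the degree of the field grow. Because the sphere is bounded in every real embedding, it can be cut out of its lattice and moved to a cyclic group at a constant loss in the margin.

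The arithmetic ideas are borrowed. Number fields of small root discriminant were used for codes by Lenstra (1986) and Guruswami (2003). We control the residue degrees by the method of Hajir, Maire and Ramakrishna (2021). Such fields also underlie the recent counterexamples to the unit distance and sum-product conjectures (Alon et al., 2026; Bloom, Sawin, Schildkraut and Zhelezov, 2026). The closest work is that of Goh and Hatami (2026), who use them to obtain point-line incidence matrices of constant randomized communication cost. These three preprints are quoted from memory, and no proof below depends on them. Our contribution is the construction in $\mathbb Z$ and $\mathbb Z_n$, where every difference must be classified correctly, and the trade-off that reaches the exponent $1-o(1)$.

Section 2 collects notation and standard facts. Section 3 derives embeddings from positive definite functions, and Section 4 provides the fields and the spheres. Section 5 contains the main construction, and Section 6 applies it to circulant classes and to (2). In Section 7 we compare the result with (1). Section 8 treats an infinite class.

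## 2. Notation and Preliminaries

The Euclidean norm is denoted by $\|\cdot\|$. The constants $c,C,C_0,n_0,Y_0$ are positive and absolute.

DEFINITION 2.1. *A sign matrix $M$ has an embedding with margin $\gamma$ if there are vectors $u_x,v_y$ in the unit ball of a real Hilbert space with $M_{xy}\langle u_x,v_y\rangle\ge\gamma$ for all $x,y$. The supremum of these $\gamma$ is $\gamma_{\max}(M)$.*

An even function $\varphi:G\to\mathbb R$ on an abelian group is *positive definite* if every finite matrix $(\varphi(g_i-g_j))_{i,j}$ is positive semi-definite. Equivalently, $\varphi(g-h)=\langle a_g,a_h\rangle$ for some vectors $a_g$ in a Hilbert space. We use three standard facts (see Rudin, 1962, Chapter 1).

- Positive definiteness is preserved by products, convex combinations, pointwise limits and composition with homomorphisms.
- A finitely supported even function is positive definite if and only if $\sum_g\varphi(g)\chi(g)\ge0$ for all characters $\chi$. This holds in particular if $\varphi(0)\ge\sum_{g\ne0}|\varphi(g)|$.
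- For $b>0$, the functions $e^{-b\|x\|^2}$ on $\mathbb R^D$ and $\max(0,1-|x|/b)$ on $\mathbb R$ are positive definite.

Let $K$ be a totally real number field of degree $k$, with ring of integers $\mathcal O$ and root discriminant $\Delta=|\operatorname{disc}K|^{1/k}$. The letter $\sigma$ ranges over the $k$ embeddings of $K$ in $\mathbb R$. Together they map $\mathcal O$ onto a lattice in $\mathbb R^k$ of covolume $\Delta^{k/2}$. Every nonzero $z\in\mathcal O$ satisfies

$$1\ \le\ |N(z)|^{1/k}=\prod_\sigma|\sigma(z)|^{1/k}\ \le\ \frac1k\sum_\sigma|\sigma(z)|\ . \tag{3}$$

Hence nonzero vectors of this lattice have length at least $\sqrt k$. For a prime ideal $\mathfrak p$ we write $N\mathfrak p=|\mathcal O/\mathfrak p|$. We apply $\sigma$ to vectors coordinatewise, and $P^\sigma$ is obtained from a polynomial $P$ by applying $\sigma$ to its coefficients.

The transference theorem of Banaszczyk (1993) says that if the shortest nonzero vector of a lattice in $\mathbb R^k$ has length $\ell$, then the dual lattice contains $k$ independent vectors of length at most $k/\ell$. Taking inner products with such vectors gives an injective homomorphism $\iota:\mathcal O\to\mathbb Z^k$ with

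$$\|\iota(z)\|_\infty\le k\max_\sigma|\sigma(z)|\ . \tag{4}$$

## 3. Embeddings from Positive Definite Functions

All our embeddings are obtained from positive definite functions on $G\times\mathbb Z$. The additional coordinate distinguishes instances from concepts.

DEFINITION 3.1. *Let $E\subseteq G$ and $0<\eta\le1$. A certificate of height $\eta$ for $E$ is a positive definite function $\psi$ on $G\times\mathbb Z$ with $\psi(0,0)=1$ and*

$$\frac{\psi(x,1)}{\eta}\in\begin{cases}[0.8,\,1]\ ,&x\in E\ ,\\ [0,\,0.1]\ ,&x\notin E\ .\end{cases}$$

*For $G=\mathbb Z$ the certificate is called $n$-local if $\psi(x,e)=0$ unless $|x|<n/2$ and $|e|\le1$, and if $0\le\psi(x,0)\le0.1$ for all $x\ne0$.*

THEOREM 3.1. *If $E$ has a certificate $\psi$ of height $\eta$, then $\gamma_{\max}(M_E)\ge\eta/7$. If $G=\mathbb Z$, then $\psi(\cdot,1)/\eta$ is the Fourier transform of a complex measure on the circle with total variation at most $1/\eta$.*

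*Proof.* Write $\psi(g-h)=\langle a_g,a_h\rangle$ with unit vectors $a_g$, and put

$$u_x=\tfrac1{\sqrt2}\big(a_{(x,1)},\,1\big)\ ,\qquad v_y=\tfrac1{\sqrt2}\big(a_{(y,0)},\,-\eta/2\big)\ .$$

These vectors lie in the unit ball. Their inner product $\frac12\psi(x-y,1)-\frac14\eta$ is at least $0.15\eta$ if $x-y\in E$, and at most $-0.2\eta$ otherwise.

For $G=\mathbb Z$, Bochner's theorem gives a probability measure $\mu$ with $\psi(x,e)=\int \exp(2\pi i(x\alpha+e\beta))\,d\mu(\alpha,\beta)$. The projection of $\eta^{-1}\exp(2\pi i\beta)\,d\mu$ to the first coordinate is the required measure. □

The next lemma lets us move certificates from one group to another.

LEMMA 3.1. *Let $\varphi$ be positive definite on $G$ with finite support, and let the homomorphism $\rho:G\to G'$ be injective on this support. Define $\varphi'(\rho(g))=\varphi(g)$ for $g$ in the support, and $\varphi'=0$ elsewhere. Then $\varphi'$ is positive definite.*

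*Proof.* The function $\varphi'$ is even. For each character $\chi$ of $G'$ we have $\sum_{g'}\varphi'(g')\chi(g')=\sum_g\varphi(g)\chi(\rho(g))\ge0$, because $\chi\circ\rho$ is a character of $G$. □

In particular, an $n$-local certificate for $E\subset\mathbb Z$ gives a certificate of the same height for the image of $E$ in $\mathbb Z_n$.

## 4. Spheres over Number Fields

We need fields of arbitrarily large degree in which a fixed range of rational primes has only small residue fields.

LEMMA 4.1. *Let $Y\ge Y_0$, and let $k\ge2$ be a power of two. There is a totally real field of degree $k$ with $\ln\Delta\le Y^{2/3}$ in which every rational prime in $(Y,2Y]$ is unramified and has residue degrees at most $4$.*

*Proof.* We use three classical results. For the second and third, see Koch (2002, Chapters 11 and 7).

1. If $\tau$ primes ramify in a real quadratic field $F$, then the $2$-rank $d$ of its class group is at least $\tau-2$ (genus theory).
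2. Let $\Gamma$ be the Galois group of the maximal pro-$2$ extension of $F$ that is unramified at all finite and infinite places. Then $\Gamma$ has generator rank $d$ and relation rank at most $d+2$ (Shafarevich).
3. A finite $2$-group of generator rank $d\ge1$ has relation rank greater than $d^2/4$ as a pro-$2$ group (Golod and Shafarevich).

Let $\tau=\lceil4\sqrt Y\rceil$ and $F=\mathbb Q(\sqrt{p_1\cdots p_\tau})$, where $p_1,\dots,p_\tau$ are the first $\tau$ primes. For large $Y$ we have $p_\tau\le Y$ and $\ln\operatorname{disc}F=O(\tau\ln\tau)\le Y^{2/3}$.

At most $2Y$ prime ideals of $F$ lie above the rational primes in $(Y,2Y]$. Choose a Frobenius element in $\Gamma$ for each of them. Let $\Gamma'$ be the quotient of $\Gamma$ by the closed normal subgroup generated by the squares of these elements. Squares lie in the Frattini subgroup, so $\Gamma'$ still has generator rank $d$. Its relation rank is at most $d+2+2Y$. Since $d\ge4\sqrt Y-2$, we have

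$$\frac{d^2}4-d-2\ \ge\ 4Y-8\sqrt Y+1\ \ge\ 2Y\ .$$

Thus $\Gamma'$ is infinite, and it has an open subgroup of index $k/2$.

The fixed field $K$ of this subgroup has degree $k$ over $\mathbb Q$. It is unramified over $F$ at all places, so it is totally real and has the same root discriminant as $F$. The primes in question are unramified, and their residue degrees are at most $2$ in each of $F/\mathbb Q$ and $K/F$. □

By the prime number theorem we may also assume that $Y_0$ is so large that

$$\theta:=\sum_{Y<p\le2Y}\ln p\ \ge\ Y/2\ . \tag{5}$$

LEMMA 4.2. *Let $K$ be totally real, $R\ge1$ and $r\ge1$. There is an $s\in\mathcal O$ with $0\le\sigma(s)\le R^2$ for all $\sigma$ such that the equation $x_1^2+\dots+x_r^2=s$ has at least*

$$\Big(\frac{R}{\sqrt{r\Delta}}\Big)^{rk}(2R^2)^{-k}$$

*solutions in $\mathcal O^r$.*

*Proof.* By averaging, some translate of a cube of side $R/\sqrt r$ in $\mathbb R^k$ contains at least $(R/\sqrt{r\Delta})^k$ lattice points. Subtracting one of them from all of them, we obtain as many $z\in\mathcal O$ with $|\sigma(z)|\le R/\sqrt r$ for all $\sigma$.

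A sum of $r$ squares of such elements lies in $[0,R^2]^k$. By (3), open unit cubes centered at distinct lattice points are disjoint. So there are at most $(R^2+1)^k\le(2R^2)^k$ possible sums. We take the most frequent one. □

## 5. Certificates for Bounded Varieties

The following theorem turns a bounded set of solutions over $\mathcal O$ into a set of integers with a certificate. The height of the certificate does not depend on the degree $k$.

THEOREM 5.1. *Let $R\ge1$ and $Y\ge\max(Y_0,40\ln(15R))$, and let $K$ be a field of degree $k$ from Lemma 4.1. Let $A\subseteq\mathcal O^r$ be the set of common zeros of a finite family $\mathcal P\subset\mathcal O[X_1,\dots,X_r]$. Suppose that for all $\sigma$*

$$|P^\sigma(\xi)|\le2(R^2+\|\xi\|^2)\quad(P\in\mathcal P,\ \xi\in\mathbb R^r)\ ,\qquad\|\sigma(x)\|\le R\quad(x\in A)\ . \tag{6}$$

*Let*

$$n\ge(22rk^2R)^{rk}\ ,\qquad0<\eta\le\tfrac12(2Y)^{-4r}\ . \tag{7}$$

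*Then $|A|\le n/2$, and there is a homomorphism $\rho:\mathcal O^r\to\mathbb Z$ such that $\rho(A)$ has an $n$-local certificate of height $\eta$. Moreover, $\rho$ modulo $n$ is injective on $A$ and on $A+A$.*

*Proof.* We multiply three positive definite functions. The first tests the equations modulo a prime ideal. The second suppresses the distant points, on which this test is unreliable. The third makes the support finite.

Let $\mathfrak p$ range over the prime ideals above the rational primes in $(Y,2Y]$, and put $w_{\mathfrak p}=\ln N\mathfrak p/(k\theta)$. These weights sum to $1$ because the primes are unramified. Let $V_{\mathfrak p}\subseteq(\mathcal O/\mathfrak p)^r$ be the set of common zeros of $\mathcal P$ modulo $\mathfrak p$. On $(\mathcal O/\mathfrak p)^r\times\mathbb Z$ define

$$h_{\mathfrak p}(x,e)=\begin{cases}1\ ,&x=0,\ e=0\ ,\\ \eta\ ,&e=\pm1,\ ex\in V_{\mathfrak p}\ ,\\ 0\ ,&\text{otherwise}\ .\end{cases}$$

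This function is even. It is positive definite because $2\eta|V_{\mathfrak p}|\le2\eta(2Y)^{4r}\le1$. Hence

$$H(x,e)=\sum_{\mathfrak p}w_{\mathfrak p}\,h_{\mathfrak p}(x\bmod\mathfrak p,\,e)$$

is positive definite on $\mathcal O^r\times\mathbb Z$. The second factor is the Gaussian

$$W(x)=\exp\Big(-\frac{q(x)}{10R^2}\Big)\ ,\qquad q(x)=\frac1k\sum_\sigma\|\sigma(x)\|^2\ .$$

**Claim 1:** The product $W(x)H(x,1)$ lies in $[0.9\eta,\eta]$ for $x\in A$, and in $[0,0.1\eta]$ for $x\notin A$. Furthermore, $0\le W(x)H(x,0)\le0.1$ for $x\ne0$.

If $x\in A$, then $H(x,1)=\eta$ and $W(x)\ge e^{-0.1}>0.9$. If $q(x)>100R^2$, then $W(x)<e^{-10}$, and the other two assertions hold at $x$.

Now let $q(x)\le100R^2$ and $x\notin A$. Choose $P\in\mathcal P$ with $z=P(x)\ne0$. By (3) and (6),

$$|N(z)|^{1/k}\le2(R^2+q(x))\le(15R)^2\ .$$

The product of the norms of the prime ideals containing $z$ divides $N(z)$. With (5) this gives

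$$\sum_{\mathfrak p\ni z}w_{\mathfrak p}\ \le\ \frac{\ln|N(z)|}{k\theta}\ \le\ \frac{4\ln(15R)}{Y}\ \le\ 0.1\ .$$

Thus $H(x,1)\le0.1\eta$.

If $q(x)\le100R^2$ and $x\ne0$, take for $z$ a nonzero coordinate of $x$. It also satisfies $|\sigma(z)|\le2(R^2+\|\sigma(x)\|^2)$, so the same calculation gives $H(x,0)\le0.1$. This proves Claim 1.

Put $D=rk$, and apply the map $\iota$ of (4) to each coordinate. We obtain an injective homomorphism $(\iota_1,\dots,\iota_D):\mathcal O^r\to\mathbb Z^D$ with $|\iota_i(x)|\le kR$ on $A$. In particular $|A|\le(3kR)^D\le n/2$. Let $B=\lceil10DkR\rceil$, and define

$$\Phi(x)=\prod_{i=1}^D\max\Big(0,1-\frac{|\iota_i(x)|}B\Big)\ ,\qquad\rho(x)=\sum_{i=1}^D\iota_i(x)(2B)^{i-1}\ .$$

The function $\Phi$ is positive definite and takes values in $[0,1]$. On $A$ it is at least $1-DkR/B\ge0.9$. Its support $\Omega$ is finite and contains $A$ and $A+A$.

**Claim 2:** The map $\rho$ is injective on $\Omega$, and $|\rho(x)|<n/2$ for $x\in\Omega$.

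On $\Omega$ the digits $\iota_i(x)$ lie strictly between $-B$ and $B$. Such integers are distinct modulo $2B$, so the digits can be recovered successively from $\rho(x)$. Since $2B\le22rk^2R$, we also have

$$|\rho(x)|\le(B-1)\frac{(2B)^D-1}{2B-1}<\frac{(2B)^D}2\le\frac n2\ .$$

This proves Claim 2, and with it the injectivity modulo $n$.

Finally, apply Lemma 3.1 to the function $H(x,e)W(x)\Phi(x)$ and the homomorphism $(x,e)\mapsto(\rho(x),e)$. The resulting function has the value $1$ at the origin. By the two claims, and because $0.9^2>0.8$, it is an $n$-local certificate of height $\eta$ for $\rho(A)$. □

## 6. The Margins of Dense Circulant Concept Classes

We now apply Theorem 5.1 to the spheres of Lemma 4.2. A set of integers in $(-n/2,n/2)$ is identified with its image in $\mathbb Z_n$.

THEOREM 6.1. *Let $n\ge n_0$, let $r$ be an integer with $4\le r\le\ln\ln n$, and let $1\le t\le(\ln\ln n)^2$. There is a set $E\subset\mathbb Z_n$ of size $m\le n/2$ with*

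$$\frac{\ln m}{\ln n}\ge\Big(1-\frac3r\Big)\frac{t}{t+\ln\ln n}\ ,\qquad\gamma_{\max}(M_E)\ge(rt)^{-Cr}\ .$$

*As a set of integers, $E$ has an $n$-local certificate of height $7(rt)^{-Cr}$.*

*Proof.* Put $\lambda=\ln\ln n$ and $T=C_0r^3t$, where $C_0$ is sufficiently large. Choose a power of two $k$ such that

$$h:=\frac{\ln n}{rk}\in\big[\,3(T+\lambda),\ 6(T+\lambda)\,\big)\ .$$

Since $r(T+\lambda)=O(\lambda^6)$, we have $k\ge2$ for $n\ge n_0$. Define

$$L=\frac{hT}{T+\lambda}\ ,\qquad R=e^L\ ,\qquad Y=40\ln(15R)\ .$$

Then $3T\le L<6T$ and $Y_0\le Y\le80L$. Let $K$ be the field from Lemma 4.1, and let $A\subset\mathcal O^r$ be the sphere from Lemma 4.2. Its equation satisfies (6).

We check the condition on $n$ in (7). From $rk\le\ln n$ we get $22rk^2\le(\ln n)^3=e^{3\lambda}$. Also $h-L=h\lambda/(T+\lambda)\ge3\lambda$. Therefore

$$(22rk^2R)^{rk}\le e^{(3\lambda+L)rk}\le e^{hrk}=n\ .$$

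The condition on $\eta$ holds for $\eta=7(rt)^{-Cr}$ with $C$ large, because $2Y\le960C_0r^3t$ and $rt\ge4$. Theorem 5.1 now gives the certificate for $E=\rho(A)$. The bound on the margin follows from Lemma 3.1 and Theorem 3.1.

It remains to estimate $m=|A|$. We have $\ln\Delta\le(80L)^{2/3}$ and $r\le(L/3C_0)^{1/3}$. For large $C_0$ this implies $\frac r2\ln(r\Delta)+\ln2\le L$. Lemma 4.2 yields

$$\ln m\ \ge\ k\Big(rL-\frac r2\ln(r\Delta)-2L-\ln2\Big)\ \ge\ k(r-3)L\ .$$

Divide by $\ln n=rkh$ and use $L/h=T/(T+\lambda)\ge t/(t+\lambda)$. □

COROLLARY 6.1. *For every $n\ge n_0$, and in particular for every large prime, there are sets $E\subset\mathbb Z_n$ with $|E|\le n/2$ of each of the following kinds.*

*(a) For any $1\le a\le\frac18\ln\ln n$:*
$$|E|\ge n^{a/\ln\ln n}\ ,\qquad\gamma_{\max}(M_E)\ge(32a)^{-4C}\ .$$

*(b) For any $5/\ln\ln n\le\varepsilon\le1$:*
$$|E|\ge n^{1-\varepsilon}\ ,\qquad\gamma_{\max}(M_E)\ge(\ln\ln n)^{-15C/\varepsilon}\ .$$

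*Proof.* For (a) take $r=4$ and $t=8a$. For (b) take $r=\lceil4/\varepsilon\rceil\le5/\varepsilon$ and $t=r\ln\ln n$. The exponent is then at least $(1-3/r)(1-1/r)\ge1-\varepsilon$, and $rt\le(\ln\ln n)^3$. □

The choice $\varepsilon=(\ln\ln n)^{-1/2}$ gives the last line of the table in Section 1. The next corollary shows that (2) is unstable, even for dense sets.

COROLLARY 6.2. *Let $\delta,\varepsilon\in(0,1)$. For all large $n$ there are a set of integers $E\subset(-n/2,n/2)$ and real numbers $f(x)$ with $|f(x)-1_E(x)|\le\delta$ such that*

$$|E|\ge n^{1/\ln\ln n}\ ,\qquad\int_0^1\Big|\sum_{|x|<n/2}f(x)e^{2\pi ix\alpha}\Big|\,d\alpha=O_\delta(1)\ .$$

*The same holds with $|E|\ge n^{1-\varepsilon}$ and the bound $(\ln\ln n)^{O_\delta(1/\varepsilon)}$ on the integral.*

*Proof.* Take the sets of Corollary 6.1 with their $n$-local certificates, and put $f_0=\psi(\cdot,1)/\eta$. Choose a polynomial $g$ with $g(0)=0$ that is within $\delta$ of $0$ on $[0,0.1]$ and within $\delta$ of $1$ on $[0.8,1]$. Let $f=g\circ f_0$.

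Products of Fourier transforms correspond to convolutions of measures. By Theorem 3.1, $f$ is therefore the transform of a measure of total variation $O_\delta(\eta^{-\deg g})$. Since $f$ vanishes outside $(-n/2,n/2)$, this total variation equals the integral. □

For prime $n$, no fixed margin is compatible with the exponent $1-o(1)$. A class of margin $\gamma$ contains no half interval matrix of order larger than $e^{O(1/\gamma)}$ (Forster et al., 2003, Theorem 6.1). Conant (2021) proved that, under such a restriction, $E$ differs in at most $\beta n$ elements from a union of cosets of a subgroup of index $\beta^{-O_\gamma(1)}$, for every $0<\beta<1/2$. For $\beta=n^{-c(\gamma)}$ this subgroup must be $\mathbb Z_n$. Hence, for large primes $n$,

$$m\le n^{1-c(\gamma)}\ . \tag{8}$$

## 7. Comparison with the Singular Value Decomposition

Put $c_j=\sum_{x\in E}e^{2\pi ijx/n}$. The eigenvalues of $M_E$ are $2c_0-n$ and $2c_j$ for $j\ne0$. By Parseval's identity, (1) is always at least $1/(2\sqrt m+1)$. We show that a class of constant margin and nearly polynomial size can meet this worst case.

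THEOREM 7.1. *For all large $n$ there is a set $E\subset\mathbb Z_n$ of size $m$, with $n^{c/\ln\ln n}\le m\le n/2$, such that*

$$\gamma_{\max}(M_E)\ge c\ ,\qquad\gamma_{\rm svd}(M_E)\le\frac2{\sqrt m}\ .$$

*Proof.* Fix a large constant $R_0$, and put $R=2R_0^2$ and $Y=40\ln(15R)$. Let $k$ be the largest power of two with $(132k^2R)^{6k}\le n$. Then $k=\Omega(\ln n/\ln\ln n)$. Take $K$ from Lemma 4.1, and take $s$ from Lemma 4.2 for three squares and radius $R_0$. Let

$$A=\{(x,y)\in\mathcal O^3\times\mathcal O^3:\ x_1^2+x_2^2+x_3^2=s,\ \ y_j=x_j^2\text{ for }j=1,2,3\}\ .$$

Since $\ln\Delta=O((\ln R_0)^{2/3})$, we have

$$|A|\ge\Big(\frac{R_0}{2(3\Delta)^{3/2}}\Big)^k\ge e^k\ .$$

The four equations satisfy (6), and $\|\sigma(x,y)\|^2\le R_0^2+R_0^4\le R^2$ on $A$. Theorem 5.1 with $r=6$, together with Section 3, gives a set $E=\rho(A)$ of the stated size and of constant margin.

The values $x_j+x_j'$ and $x_j^2+x_j'^2$ determine the unordered pair $\{x_j,x_j'\}$. So each element of $A+A$ has at most $8$ representations as an ordered sum. The same holds for $E+E$ in $\mathbb Z_n$, because $\rho$ modulo $n$ is injective on $A+A$. Consequently

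$$\frac1n\sum_j|c_j|^2=m\ ,\qquad\frac1n\sum_j|c_j|^4\le8m^2\ .$$

Hölder's inequality gives $\frac1n\sum_j|c_j|\ge m^{3/2}(8m^2)^{-1/2}=\sqrt{m/8}$. For large $m$ it follows that $\frac1n\sum_j|\nu_j|\ge\sqrt{m/2}-1\ge\sqrt m/2$. □

Theorem 7.1 also has a reading in communication complexity. Let $x$ and $y$ be residues of $b=\lceil\log_2n\rceil$ bits. Since the margin is constant, the question whether $x-y\in E$ has a public coin protocol of constant cost (Linial and Shraibman, 2009). The logarithm of the normalized trace norm bounds the number of equality queries in a deterministic protocol from below (Hambardzumyan, Hatami and Hatami, 2023), so $\Omega(b/\ln b)$ queries are needed. For a translation invariant problem on the Boolean cube, Göös, Harms and Riazanov (2025) obtained $\Omega(\sqrt b)$.

## 8. Translates of an Infinite Set of Integers

Local certificates can be joined in the manner of a Riesz product, without any loss in height.

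THEOREM 8.1. *For every $a\ge1$ there is a set $E$ of positive integers, whose gaps tend to infinity, with*

$$|E\cap[1,N]|\ge N^{a/\ln\ln N}$$

*for all large $N$ and $\gamma_{\max}(M_E)\ge(192a)^{-4C}$. The indicator function of $E$ is a uniform limit of Fourier transforms of measures on the circle.*

*Proof.* Let $n_1$ be large and $n_{j+1}=n_j^2$. Theorem 6.1 with $r=4$ and $t=48a$ gives sets $E_j$ with $|E_j|\ge n_j^{6a/\ln\ln n_j}$. They have $n_j$-local certificates $\psi_j$ of the common height $\eta=7(192a)^{-4C}\le1/4$. Put $Q_1=1$ and $Q_{j+1}=3n_jQ_j$, and let

$$E=\bigcup_{j\ge1}Q_j\,(n_j+E_j)\ .$$

The $j$-th block consists of multiples of $Q_j$ between $n_jQ_j/2$ and $Q_{j+1}/2$, so the gaps tend to infinity. By induction $Q_{j+1}\le n_j^3$. If $n_j^3\le N<n_j^6$, then $[1,N]$ contains the $j$-th block, which has at least $N^{a/\ln\ln N}$ elements.

On $(\mathbb Z^2)^J$ consider the positive definite function $\prod_{j\le J}\psi_j(x_j,e_j)$ and the homomorphism

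$$(x_j,e_j)_{j\le J}\ \longmapsto\ \Big(\sum_jQ_j(x_j+n_je_j),\ \sum_je_j\Big)\ .$$

On the support of the function, the residue of $x_j+n_je_j$ modulo $3n_j$ determines $(x_j,e_j)$. So the homomorphism is injective there, and Lemma 3.1 gives a positive definite function $\Psi_J$ on $\mathbb Z^2$. Since $\psi_j(0,0)=1$, the value of $\Psi_J$ at any fixed point is eventually constant in $J$. The limit $\Psi$ is positive definite, and $\Psi(0,0)=1$.

A nonzero value $\Psi(x,1)$ comes from a sequence with $\sum_je_j=1$. There are two cases.

- At least three of the $e_j$ are nonzero. Then the value lies in $[0,\eta^3]\subseteq[0,0.1\eta]$.
- One $e_j$ equals $1$ and all others vanish. If $x_j\in E_j$ and $x_i=0$ for $i\ne j$, the value lies in $[0.8\eta,\eta]$, and these sequences correspond exactly to the elements $x\in E$. Otherwise the value lies in $[0,0.1\eta]$, by Definition 3.1.

Thus $\Psi$ is a certificate of height $\eta$ for $E$, and Theorem 3.1 gives the margin. As in the proof of Corollary 6.2, polynomials in $\Psi(\cdot,1)/\eta$ approximate $1_E$ uniformly. □

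## 9. Conclusion and Open Problems

The order $1/\ln m$ of the margin of an interval does not limit dense circulant classes, even when the group has no nontrivial proper subgroups. Constant margin persists up to $n^{a/\ln\ln n}$ elements for every fixed $a$. The reciprocal margin can remain polynomial in $\ln\ln n$ up to $n^{1-\varepsilon}$ elements.

We have not determined the largest size of a set of constant margin modulo a prime. It lies between the bounds of Corollary 6.1(a) and (8), and we do not know whether $n^{c}$ is possible. In our proof the factor $\ln\ln n$ has a single source: the base $2B$ in Theorem 5.1 exceeds the radius $R$ by a factor polynomial in the degree. Removing it would require another way of passing from a lattice of high rank to a cyclic group.

It is also open whether the exponential dependence on $1/\varepsilon$ in Corollary 6.1(b) is necessary, and at which density intervals become optimal.
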